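\documentclass[onecolumn,prl]{revtex4}

\usepackage{amsmath,amssymb}

\newcommand{\av}[1]{\left\langle#1\right\rangle}
\newcommand{\Tr}{\mathop\mathrm{Tr}}
\renewcommand{\Im}{\mathop\mathrm{Im}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\mathrm{d}}
\newcommand\cin{c_\textrm{in}}
\newcommand\cout{c_\textrm{out}}
\newcommand{\statement}[2]{\par\medskip\noindent\textbf{#1.} {\itshape #2}\par\medskip}

\begin{document}

\title{Graph spectra at polynomial resolution and the undetectability of
  community structure in sparse networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
  We consider the unweighted stochastic block model with $n$ vertices, a
  fixed number $q$ of statistically equivalent groups, and any average
  degree between $4(q-1)^2$ and $n/2$, constant degree included.  The
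  spectra of the adjacency, modularity, and Bethe Hessian matrices are
  measured at $n^c$ points with resolution and noise~$n^{-c}$, where $c$ is
  a small absolute constant.  We prove that below the detectability
  threshold no test based on these measurements, whatever its running time,
  can tell the network from an Erd\H{o}s--R\'enyi graph with vanishing
  probability of error.  For large $q$ this includes a wide regime in which
  the communities can be detected from the network itself.  The proof shows
  that the measurements cannot distinguish $q$ discrete groups from a
  continuum of vertex types on a sphere.  Infinitely precise eigenvalues
  are not covered.
\end{abstract}

\maketitle

Many networks divide into communities, and one of the standard ways to look
for them is to compute the eigenvalues of a matrix that represents the
network~\cite{Fortunato}.  The eigenvalues are used to decide whether there
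is any structure to be found and how many groups it has.  It is therefore
natural to ask how much they know.

Nadakuditi and Newman~\cite{NN} calculated the spectrum of the stochastic
block model at large average degree and located the point at which the
eigenvalues associated with the communities merge into the bulk.  This point
coincides with the detectability, or Kesten--Stigum, threshold of Decelle
\textit{et al.}~\cite{DKMZ}.  Their main conclusion was that below it the
spectrum carries no evidence of the communities.  The absence of an outlying
eigenvalue, however, does not establish this.  There are $n$ eigenvalues,
and a test may combine them in any way it likes; numerical work suggests
that the bulk does respond to the transition~\cite{BPF}.  For two groups the
conclusion follows from the fact that nothing at all can be detected
reliably below the threshold~\cite{MNS}.  For many groups that argument is
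unavailable, because an exhaustive search over partitions succeeds far below
the threshold~\cite{AS,BMNN}.  The evidence is then present in the network,
and the question is whether it reaches the spectrum.

In this paper we prove that it does not, when the spectrum is measured with
polynomially small resolution and noise and the average degree exceeds a
constant that depends on the number of groups.  Statements of this kind were
known for Gaussian noise~\cite{OMH,MRZ,CL}, where they rest on rotational
invariance.  We work with the unweighted network itself, down to constant
degree.  There the spectrum is not a semicircle, and a single edge can
change a measurement by far more than its noise.

We begin with the model.  Each of $n$ vertices is placed independently and
uniformly in one of $q\ge2$ groups.  Distinct vertices are joined
independently, with probability $\cin/n$ within groups and $\cout/n$ between
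them.  Put
\begin{equation}
r=q-1,\qquad d=np={\cin+r\cout\over q},\qquad
\theta={\cin-\cout\over qd},\qquad \lambda=\theta\sqrt{d\over1-p}.
\end{equation}
The threshold is $|\lambda|=1$, which for sparse networks is the condition
$|\cin-\cout|=\sqrt{q[\cin+(q-1)\cout]}$ of Ref.~\cite{NN}.  We fix $q$ and
$\lambda$ and let $d$ depend on $n$ in any way such that
\begin{equation}
\max(1,4\lambda^2r^2)\le d\le n/2.
\label{eq:range}
\end{equation}
Represent the groups by the corners of a regular simplex in $\R^r$, with
squared length $r$ and mutual inner products~$-1$.  Vertex $i$ then has a
label $s_i\in\R^r$, and the edge probabilities are
\begin{equation}
p_{ij}=p\,(1+\theta\,s_i\cdot s_j).
\label{eq:model}
\end{equation}
Let $\mu$ be the uniform law on the corners and $\mu'$ the uniform law on
the whole sphere of radius~$\sqrt r$.  Both have mean zero and identity
covariance.  Both are invariant under the symmetry group of the simplex,
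which fixes no nonzero vector.  Condition~\eqref{eq:range} gives
$r|\theta|\le\frac12$, so Eq.~\eqref{eq:model} also makes sense for labels
drawn from~$\mu'$, with $p/2\le p_{ij}\le3p/2$.  We call the resulting
network the \emph{spherical model}.  For $q\ge3$ it has no discrete
communities.

Next we say what is measured.  Let $A$ be the adjacency matrix, $D$ the
diagonal matrix of degrees, and $J$ the matrix of ones.  Given a large
number~$K$, consider the matrices
\begin{equation}
M={\alpha\over\sqrt d}A+{\beta\over d}D+\gamma I+\kappa J,
\qquad \alpha,\kappa\in[-1,1],\qquad |\beta|,|\gamma|\le K.
\label{eq:matrices}
\end{equation}
Up to scale they include the adjacency matrix, the modularity matrix $A-pJ$
of Ref.~\cite{NN}, the Bethe Hessians $(d-1)I\mp\sqrt d\,A+D$ of
Ref.~\cite{SKZ}, and the Laplacian.  A \emph{reading} is a quantity of one
of two kinds.  The first kind is a broadened count of the eigenvalues $z_i$
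of such a matrix with $\beta$ real and $\gamma=0$,
\begin{equation}
\sum_{i=1}^n e^{-(z_i-x)^2/2\eta^2},\qquad |x|\le K,\qquad 1/K\le\eta\le1.
\label{eq:count}
\end{equation}
The second kind is the real or imaginary part of $\Tr\log M$, the logarithm
of a characteristic polynomial, where
\begin{equation}
\Im\beta\ge0,\qquad \Im\gamma\ge1/K.
\label{eq:upper}
\end{equation}
The eigenvalues of $M$ then lie in the upper half-plane, and we use the
principal branch.  A \emph{spectral measurement of precision}~$K$ is a list
of at most $K$ readings, chosen in advance and possibly from different
matrices, each observed with an independent Gaussian error of standard
deviation~$1/K$.  Note that the readings are not divided by~$n$.  The error
in Eq.~\eqref{eq:count} is a small fraction of the contribution of one
eigenvalue at~$x$.

There is an absolute constant $c>0$ for which the following two theorems
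hold.

\statement{Theorem 1}{Fix $q\ge2$ and $|\lambda|<1$, and assume
  Eq.~\eqref{eq:range}.  Let $\mathbb{P}$ and $\mathbb{Q}$ be the laws of a
  spectral measurement of precision $n^c$ in the block model and in the
  Erd\H{o}s--R\'enyi graph with edge probability~$p$.  Then, uniformly over
  measurements and over measurable sets $E$ of outcomes,
  \begin{equation}
  \mathbb{P}(E)\le(1-\lambda^2)^{-(q-1)^2/4}\sqrt{\mathbb{Q}(E)}+o(1).
  \label{eq:main}
  \end{equation}
  In particular, a test whose probability of a false alarm tends to zero
  detects the communities with probability tending to zero.}

\statement{Theorem 2}{Fix $q\ge2$ and any real~$\lambda$, and assume
  Eq.~\eqref{eq:range}.  For large~$n$, the laws of any spectral
  measurement of precision $n^c$ in the block model and in the spherical
  model are within total variation distance $n^{-c}$.}

Let us first see why Theorem~2 implies Theorem~1.  It is enough to prove
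Eq.~\eqref{eq:main} for the spherical model, and there it holds even if the
entire network is observed.  We use a conditioned second moment, as in
Refs.~\cite{BMNN,PWBM}.  Choose $\delta>0$ with $(1+\delta)\lambda^2<1$, and
let $\Omega$ be the event $\|\sum_i s_is_i^T\|\le(1+\delta)n$, whose
probability tends to one.  Let $L$ be the density, with respect to the
Erd\H{o}s--R\'enyi graph, of the spherical model restricted to~$\Omega$.
With two independent sets of labels $s,s'$,
\begin{equation}
\E_{\mathbb{Q}}L^2
 \le\E\,1_\Omega(s')\prod_{i<j}
   \Bigl[1+{\lambda^2\over n}(s_i\cdot s_j)(s_i'\cdot s_j')\Bigr]
 \le\E\,1_\Omega(s')\exp\Bigl({\lambda^2\over2n}
   \Bigl\|\sum_i s_i{s_i'}^T\Bigr\|_F^2\Bigr),
\end{equation}
where $\|\cdot\|_F$ is the Frobenius norm.  The last exponential is the
average of $\exp(\lambda n^{-1/2}\sum_i s_i\cdot Ns_i')$ over an $r\times r$
matrix $N$ of independent standard Gaussians.  The even moments of
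$s_i\cdot v$ are at most those of a Gaussian with the same variance, so
$\E e^{s_i\cdot v}\le e^{|v|^2/2}$.  Averaging over $s$ first gives
\begin{equation}
\E_{\mathbb{Q}}L^2\le\E e^{(1+\delta)\lambda^2\|N\|_F^2/2}
 =[1-(1+\delta)\lambda^2]^{-r^2/2}.
\end{equation}
The Cauchy--Schwarz inequality and the limit $\delta\to0$ now give
Eq.~\eqref{eq:main}.

The rest of our argument is the proof of Theorem~2.  Throughout, $n$ is
large in terms of $q$ and~$\lambda$, and $K\ge\log n$, so that constant
factors can be absorbed into powers of~$K$.  The value of $C$ may change
from line to line.  We call a smooth function \emph{tame} if it has at most
$K^C$ real arguments and its partial derivatives of each order $j\ge0$ are
bounded by~$K^{C_j}$.  Only a bounded number of orders will be used.
Complex arguments are treated as pairs of real ones.

\statement{Proposition}{Assume Eq.~\eqref{eq:range} and let
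  $\log n\le K\le\sqrt n$.  Let $y=(\Tr\log M^k)_k$, where the superscript
  $k$ indexes at most $K$ matrices satisfying Eqs.~\eqref{eq:matrices}
  and~\eqref{eq:upper}.  For every tame~$\Phi$,
  \begin{equation}
  |\E_\mu\Phi(y)-\E_{\mu'}\Phi(y)|
   \le K^C\min\bigl(d^{-1/2},\,d^{\,C}n^{-1/16}\bigr).
  \label{eq:prop}
  \end{equation}
  The constant $C$ depends only on the exponents in the tameness of~$\Phi$.}

The minimum is at most $n^{-1/(32C+16)}$ for every~$d$.  To deduce
Theorem~2, note that the Gaussian $f(z)=e^{-(z-x)^2/2\eta^2}$ satisfies, by
Cauchy's formula and an integration by parts,
\begin{equation}
\Tr f(M)=-{1\over\pi}\Im\int_{\R} f'(u-\ii\eta)\,
  \Tr\log(M-u+\ii\eta)\,\dd u
\end{equation}
for real symmetric~$M$.  The integrand is analytic for $|\Im u|<\eta$ and
has Gaussian decay.  The trapezoidal rule with step~$\eta/K$, truncated to
$|u-x|\le K\eta$, therefore has error at most $n^Ce^{-K}$.  For $K=n^c$ this
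error has a negligible effect in total variation once the noise is added.
Thus the readings may be taken to be linear functions, with coefficients at
most~$K^C$, of a vector $y$ as in the proposition with $3K^3$ in place
of~$K$.  The probability, given~$y$, that the noisy readings fall in a set
$E$ is a tame function of~$y$, with exponents that do not depend on~$E$, as
one sees by differentiating the Gaussian density.  Theorem~2 follows for
small enough~$c$.

We prove the proposition in stages, starting with a reduction to a single
vertex in the manner of Lindeberg~\cite{Chatterjee06}.  Number the vertices
$0,\ldots,n-1$ and draw the labels independently from $(1-z)\mu+z\mu'$.
Since $y$ is unchanged by permutations of the vertices, the derivative of
$\E\Phi(y)$ with respect to $z$ is $n\int\psi(1,s)\,(\mu'-\mu)(\dd s)$, where
$\psi(\tau,s)$ is the expectation of $\Phi(y)$ when vertex~$0$ is given the
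label~$\tau s$.  Write $\psi^{(b)}$ for the $b$th derivative in~$\tau$.  Then
$\psi^{(b)}(0,s)$ is a homogeneous polynomial of degree $b$ in~$s$, so the
terms $b=0,1,2$ of the Taylor expansion integrate to zero.  It is enough to
show that
\begin{equation}
n\int\psi^{(3)}(0,s)\,(\mu'-\mu)(\dd s)
\qquad\text{and}\qquad n\,\psi^{(4)}(\tau,s)
\label{eq:goal}
\end{equation}
obey the bound in Eq.~\eqref{eq:prop}, uniformly for $z,\tau\in[0,1]$ and
$|s|^2=r$.  From now on $b$ is $3$ or~$4$, and $\E$ refers to the network in
which vertex~$0$ has label~$\tau s$.

Let $G^k=(M^k)^{-1}$, and collect the elements of these symmetric matrices
into vectors
\begin{equation}
a_j=(G^k_{jj})_k,\qquad g_{jl}=(G^k_{jl})_k.
\end{equation}
For every graph or multigraph, Eq.~\eqref{eq:upper} gives $\Im M^k\ge1/K$,
and hence
\begin{equation}
\|G^k\|\le K,\qquad \sum_l|g_{jl}|^2\le K^3.
\label{eq:rows}
\end{equation}
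This is the only information about the resolvents that we need.

Put $\eps=d^{-1/2}$.  Take vertices $j_0,\ldots,j_b$, let $W$ be the
$n\times(b+1)$ matrix whose columns are their coordinate vectors, and for
$t\in[0,1]^b$ define the $(b+1)\times(b+1)$ matrix
\begin{equation}
P=\sum_{u=1}^b t_u\bigl[\alpha(e_0e_u^T+e_ue_0^T)
  +\beta\eps(e_0e_0^T+e_ue_u^T)\bigr].
\end{equation}
Adding the edges $j_0j_u$, for $u$ in a set~$S$, adds $WPW^T$ to~$M$, with
$t=\eps1_S$.  For general $t$ the change in $\Tr\log M$ is
\begin{equation}
\int_0^1\Tr\bigl[P\hat G(I+zP\hat G)^{-1}\bigr]\,\dd z,\qquad
\hat G=W^TGW.
\label{eq:gamma}
\end{equation}
The inverse here equals $I-zPW^T(M+zWPW^T)^{-1}W$, whose norm is at
most~$K^C$.  Hence $|\det(I+zP\hat G)|\ge K^{-C}$.  We extend
Eq.~\eqref{eq:gamma} to arbitrary symmetric $\hat G$ by writing the inverse
as an adjugate over a determinant, smoothing the reciprocal of the
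determinant below~$K^{-C}$, and multiplying by a smooth cutoff that equals
one for $\|\hat G\|\le5K$.  Doing this for every $k$ gives a vector $\Gamma$
of tame functions of $t$, the $a_{j_u}$, and the~$g_{j_uj_v}$.  It vanishes
identically at $t=0$.  Each of its components depends on a bounded number of
real coordinates of $a$ and~$g$, and is supported in a ball of radius $K^C$
in those coordinates.

Now set $j_0=0$.  Given the labels, the expectation of $\Phi$ is multilinear
in the probabilities~$p_{0j}$, and its mixed derivatives are mixed
differences of $\Phi$ in the variables~$A_{0j}$.  A mixed difference does
not depend on the variables being differenced, so we may condition on their
being zero.  This gives
\begin{equation}
\psi^{(b)}(\tau,s)=(\theta\sqrt d)^b\,
  \E\av{1_{\text{distinct}}\,w_{j_1}\cdots w_{j_b}\Psi},\qquad
\Psi=\eps^{-b}\sum_{S\subseteq\{1,\ldots,b\}}(-1)^{b-|S|}
  \Phi\bigl(y+\Gamma|_{t=\eps1_S}\bigr),
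\label{eq:psi}
\end{equation}
where $\av{\ldots}$ is the uniform average over $j_1,\ldots,j_b$, and
\begin{equation}
w_0=0,\qquad w_j={(s\cdot s_j)\,1\{A_{0j}=0\}\over1-p_{0j}}\quad(j\ge1).
\end{equation}
The prefactor and the weights are bounded.  The function $\Psi$ is the
average of $\partial_{t_1}\cdots\partial_{t_b}\Phi(y+\Gamma)$ over
$[0,\eps]^b$, so it is a tame function of $(y,a,g)$ for every~$d$.  We have
to show that the averages in Eq.~\eqref{eq:psi} contribute much less
than~$1/n$.

The second stage is to show that each weight $w_j$ can be made to yield a
factor~$n^{-1/2}$.  Construct the network from independent uniform variables
$U_{ij}$, joining $i$ and $j$ when $U_{ij}\le p_{ij}$, and form the
independent blocks $X_i=(s_i,(U_{ij})_{j<i})$ for $i\ge1$.  Let $X'$ be an
independent copy of~$X$.  A superscript $(i)$ means that block $i$ is taken
from~$X'$, and a superscript $[i]$ means that blocks $1,\ldots,i$ are.  We
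use two known facts.  The first is the moment inequality of
Ref.~\cite{BBLM}: for any real function $Z$ of the blocks and any
$\mathsf p\ge2$,
\begin{equation}
\|Z-\E Z\|_{L^{\mathsf p}}\le C\sqrt{\mathsf p}\,
 \Bigl\|\Bigl(\sum_i(Z-Z^{(i)})^2\Bigr)^{1/2}\Bigr\|_{L^{\mathsf p}}.
\label{eq:bblm}
\end{equation}
The second is the covariance identity~\cite{Chatterjee08}
\begin{equation}
\E(Y\cdot Z)-\E Y\cdot\E Z
 =\tfrac12\sum_i\E\bigl[(Y^{[i-1]}-Y^{[i]})\cdot(Z-Z^{(i)})\bigr].
\label{eq:cov}
\end{equation}
It holds for any bilinear pairing, as one sees by telescoping $Y(X)-Y(X')$
and exchanging $X_i$ with $X_i'$ in the $i$th term.

We write $Z\prec x$ if $\|Z\|_{L^{\mathsf p}}\le(K\mathsf p)^Cx$ for all
$\mathsf p\ge2$.  Such bounds can be added and multiplied.  They also
survive taking the maximum of $\exp(K^C)$ variables, since we may replace
$\mathsf p$ by $\mathsf p+K^C$.  Consequently, suppose that $Z(\omega)$ is
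$n^C$-Lipschitz in a parameter $\omega$ with at most $K^C$ coordinates, and
that $Z(\omega)\prec x$ uniformly in~$\omega$, where $x\ge n^{-C}$.  Then a
net gives $\sup_\omega|Z(\omega)|\prec x$.  Here and below, suprema over
parameters are taken over $|\omega|\le n^C$.

Let $G_*$ be the graph of pairs with $\min(U_{ij},U_{ij}')\le2p$, let
$\Delta$ be its maximum degree, and let $B_i$ consist of $i$ and its
neighbors in~$G_*$.  We write $R$ for any quantity of the form
$K^C(1+\Delta/d)^C$.  Binomial tail bounds give $R\prec1$.  Switching block
$i$, whichever copies of the other blocks are in use, affects only edges of
$G_*$ at~$i$.  It therefore changes each $M^k$ by a matrix supported on
$B_i\times B_i$, with trace norm at most $2\sqrt{\Delta/d}+2K\Delta/d$.  By
the resolvent identity $G^k$ changes by at most $R$ in trace norm, and so
\begin{equation}
\sum_l|a_l-a_l^{(i)}|\le R.
\label{eq:sens}
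\end{equation}
The same holds if we delete the edges at vertex~$0$.

By a \emph{weighted empirical measure} we mean
$\pi=n^{-1}\sum_j\varphi_j\delta_{a_j}$, where $\varphi_j$ is a bounded
function of $X_j$ alone and $\varphi_0$ is a constant.
Equation~\eqref{eq:sens} gives
\begin{equation}
|(\pi-\pi^{(i)})(h)|\le Rn^{-1}\|h\|_{C^1}
\label{eq:sens2}
\end{equation}
for all $h$ simultaneously, where the norm is taken on the ball $|a|\le K^2$.
When a measure appears as an argument of a function, we mean that this
argument is integrated against it.

\statement{Lemma}{Fix $\ell\ge0$.  Let $\pi_1,\ldots,\pi_\ell$ be weighted
  empirical measures, let $\pi_u^\circ=\pi_u-\E\pi_u$, and let
  $f(x_1,\ldots,x_\ell;\omega)$ be tame and nonrandom.  Then
  \begin{equation}
  \sup_\omega|f(\pi_1^\circ,\ldots,\pi_\ell^\circ;\omega)|\prec n^{-\ell/2}.
  \end{equation}}

We prove this by induction on~$\ell$, in the spirit of higher-order
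concentration inequalities~\cite{BGS}.  The case $\ell=0$ is trivial.  Fix
$\omega$ and call the integral~$Z$.  Then $Z-Z^{(i)}$ is a signed sum of
terms in which $j\ge1$ of the measures are replaced by their differences.
Apply Eq.~\eqref{eq:sens2} to these $j$ arguments, and apply the induction
hypothesis to the derivatives of~$f$, with those arguments moved
into~$\omega$.  Such a term is $\prec n^{-j}n^{-(\ell-j)/2}$.  Hence
$Z-Z^{(i)}\prec n^{-(\ell+1)/2}$, and Eq.~\eqref{eq:bblm} gives
$Z-\E Z\prec n^{-\ell/2}$.  For the mean, apply Eq.~\eqref{eq:cov} to the
pairing of the centered measure $\pi_1^\circ$ with the function
$f(\,\cdot\,,\pi_2^\circ,\ldots,\pi_\ell^\circ;\omega)$.  By the estimate
just made, with $\ell-1$ in place of~$\ell$, switching a block changes this
function by $\prec n^{-\ell/2}$ in~$C^1$.  By Eq.~\eqref{eq:sens2} each term
in Eq.~\eqref{eq:cov} is then at most $K^Cn^{-1-\ell/2}$, so
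$|\E Z|\le K^Cn^{-\ell/2}$.  A net in $\omega$ completes the proof of the
lemma.

We apply it to the two measures
\begin{equation}
\nu={1\over n}\sum_jw_j\delta_{a_j},\qquad
\rho={1\over n}\sum_j\delta_{a_j}.
\end{equation}
The first is almost centered.  Indeed, let $a_j^0$ be computed with the
edges at vertex~$0$ deleted.  Averaging over those edges gives
$\E[w_jh(a_j^0)]=s\cdot\E[s_jh(a_j^0)]$ for $j\ge1$.  The vector on the right
is invariant under the symmetries of the simplex, so it is zero.  Therefore
$|\E\nu(h)|\le K^Cn^{-1}\|h\|_{C^1}$.  Writing $\bar\rho=\E\rho$ and
expanding each measure about its mean, we obtain
\begin{equation}
\sup_\omega|f(\nu,\ldots,\nu;\omega)|\prec n^{-\ell/2},\qquad
\sup_\omega|f(\rho,\ldots,\rho;\omega)-f(\bar\rho,\ldots,\bar\rho;\omega)|
  \prec n^{-1/2}.
\label{eq:conc}
\end{equation}
Because these bounds are uniform, $\omega$ may contain random quantities
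such as $y$ and~$a_0$.

The third stage is to expand Eq.~\eqref{eq:psi} in the off-diagonal
variables.  It applies to any tame~$\Psi$.  We can first drop the requirement
that the indices be distinct, at a cost $\prec n^{-3/2}$.  Tuples with two or
more coincidences have frequency~$O(n^{-2})$.  A specified coincidence has
frequency $1/n$ and, since $b\ge3$, leaves some index $j_u$ free.  With the
other indices fixed, the average over $j_u$ is $\prec n^{-1/2}$: set the
variables $g_{j_uj_v}$ to zero using Eq.~\eqref{eq:rows}, and then use
Eq.~\eqref{eq:conc}.

For a pair $e=uv$ in $\{0,\ldots,b\}$ write $g_e=g_{j_uj_v}$.  Applying the
fundamental theorem of calculus to each $g_e$ gives $\Psi=\sum_F\Psi_F$,
where $F$ runs over the graphs on $\{0,\ldots,b\}$ and
\begin{equation}
\Psi_F=\int_{[0,1]^F}\partial_F\Psi\bigl(y,a,(z_eg_e)_{e\in F}\bigr)
  \Bigl[\,\bigotimes_{e\in F}g_e\Bigr]\,\dd z.
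\label{eq:graphs}
\end{equation}
Here $\partial_F$ differentiates once in each $g_e$ with $e\in F$, and the
remaining $g_e$ are set to zero.  In $\av{w_{j_1}\cdots w_{j_b}\Psi_F}$,
each isolated vertex of $F$ other than $0$ yields a factor $n^{-1/2}$ by
Eq.~\eqref{eq:conc}.  Each edge of a spanning forest of $F$ yields another,
as we see by averaging $\prod_e|g_e|$ over one leaf at a time and using
Eq.~\eqref{eq:rows}.  The term is thus $\prec n^{-(b-c_F)/2}$, where $c_F$
is the number of components of $F$ that have an edge and do not contain~$0$.
For the triangle $\{12,23,13\}$ we have the better bound
$\av{|g_{12}||g_{23}||g_{13}|}\le n^{-3}(\sum_{jl}|g_{jl}|^2)^{3/2}
\le K^Cn^{-3/2}$.  So every term is $\prec n^{-3/2}$ except, up to
renumbering $1,\ldots,b$, those with
\begin{equation}
F=\{12\},\quad\{12,03\},\quad\{12,23\}\quad(b=3),\qquad
F=\{12,34\}\quad(b=4).
\label{eq:bad}
\end{equation}
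In these terms we may set $z=0$ in Eq.~\eqref{eq:graphs}.  The error has the
same form with one $g_e$ appearing twice, and the average of $|g_e|^2$ yields
$n^{-1}$ in place of $n^{-1/2}$.  Up to errors $\prec n^{-3/2}$, we are left
with
\begin{equation}
L_F=\Bigl\langle w_{j_1}\cdots w_{j_b}\,
  \partial_F\Psi(y,a,0)\Bigl[\,\bigotimes_{e\in F}g_e\Bigr]\Bigr\rangle
  \prec{1\over n}
\label{eq:LF}
\end{equation}
for the graphs in Eq.~\eqref{eq:bad}.  This just fails to be enough, and
what remains is to gain a small power of $d$ or~$n$.

Call a tame function of $(a_{j_0},\ldots,a_{j_b})$ \emph{simple} if it
depends on a bounded number of real coordinates and is supported in a ball
of radius $K^C$ in them.  A product of boundedly many components of $\Gamma$
and their derivatives, evaluated at $g=0$, is simple.  Suppose that each
entry of $\partial_F\Psi(y,a,0)$ in Eq.~\eqref{eq:LF} is replaced by a
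linear combination of $K^C$ nonrandom simple functions, with coefficients
that depend only on $y$ and are at most~$K^C$.  We claim that then
\begin{equation}
\E|L_F|\le K^Cn^{-3/2}.
\label{eq:simple}
\end{equation}
In bounded dimension, the Fourier transform of a simple function $h$ obeys
$\int(1+|\xi|)|\hat h(\xi)|\,\dd\xi\le K^C$.  We may therefore replace $h$
by a product of factors $e^{\ii\xi_u\cdot a_{j_u}}$ and absorb them into the
weights.  Each real coordinate of $g$ is a matrix of norm at most~$K$.  So a
component $\{12\}$ or $\{34\}$ contributes $O(K/n)$, and the path $\{12,23\}$
contributes $O(K^2/n^2)$.  The edge $03$ contributes $O(Kn^{-1/2})$.  An
isolated vertex contributes
$\E|\nu(e^{\ii\xi\cdot a})|\le K^C(1+|\xi|)n^{-1/2}$, by
Eqs.~\eqref{eq:bblm} and~\eqref{eq:sens2} and our bound on~$\E\nu$.  This
proves Eq.~\eqref{eq:simple}.

The first bound in the proposition follows at once.  We have
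$\Psi=\Psi_0+\eps\Psi_1$, where $\Psi_1$ is tame and $\Psi_0$ is the value of
$\partial_{t_1}\cdots\partial_{t_b}\Phi(y+\Gamma)$ at $t=0$.  Since $\Gamma$
vanishes at $t=0$, all derivatives of $\Phi$ in $\Psi_0$ are evaluated
at~$y$, and Eq.~\eqref{eq:simple} applies to~$\Psi_0$.
Equation~\eqref{eq:LF} applies to~$\Psi_1$.  Hence
$n|\psi^{(b)}|\le K^C(n^{-1/2}+\eps)\le K^Cd^{-1/2}$.

We turn to the second bound, for which the effect of a single edge is not
small.  The bound is trivial if $Kd>\sqrt n$.  Otherwise we replace $K$
by~$Kd$, so that from now on $d\le K$ and $\Delta\le R$.  The factor
$\eps^{-b}$ is then harmless, and we can treat each set $S$ in
Eq.~\eqref{eq:psi} separately.  Fix $S\ne\emptyset$, put $t=\eps1_S$, and
take $\Psi=\Phi(y+\Gamma)$.  (For $S=\emptyset$ every $L_F$ vanishes.)  Write
$\Gamma^\circ(x)$ for the value of $\Gamma$ at $g=0$, as a function of
$x=(x_0,\ldots,x_b)$ with $x_u$ standing for~$a_{j_u}$.  The obstacle to
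using Eq.~\eqref{eq:simple} is that the derivatives of $\Phi$ are now
evaluated at $y+\Gamma^\circ(x)$.  We will show that the randomness of the
network lets us replace $\Phi$ by a function that barely responds to this
shift.

For that purpose we need each term to be bounded by $K^C/n$ times a norm
of~$\Phi$.  For the graphs with two edges this follows from
Eq.~\eqref{eq:rows} and the Cauchy--Schwarz inequality.  The graph
$F=\{12\}$ needs preparation.  It occurs only for $b=3$, where by
Eq.~\eqref{eq:goal} we have $\tau=0$ and may integrate $s$ against
$\mu'-\mu$.  Put $T_{jj'}=\int w_jw_{j'}\,s\,(\mu'-\mu)(\dd s)\in\R^r$.  A
symmetry of the simplex, applied to all labels, rotates $T_{jj'}$ and leaves
the conditional law of the graph unchanged.  Hence $\E[T_{jj'}\,|\,A]=0$.
We fix one real coordinate of $T$ and one of~$g$, without changing notation,
and define
\begin{equation}
\chi(h)={1\over n^2}\sum_{jj'}T_{jj'}\,g_{jj'}\,h(a_j,a_{j'}).
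\end{equation}
This signed measure has $\E\chi=0$.  The integrated term is a sum of $K^C$
expressions
\begin{equation}
U(\omega)=\phi(\chi,\nu;\omega),\qquad\text{evaluated at }\omega=(y,a_0).
\end{equation}
Here $\nu$ is defined with a coordinate vector in place of~$s$.  The
function $\phi(x_1,x_2,x_3;\omega)$ is the derivative of $\Phi(y+\Gamma)$ at
$g=0$ in the chosen coordinate of~$g_{12}$, and $\chi$ acts on its first two
arguments.

The measure $\chi$ is very well concentrated.  If switching block $i$ adds
$P_i$ to~$M$, then
\begin{equation}
G-G^{(i)}=GQ_iG,\qquad Q_i=P_i-P_iG^{(i)}P_i,
\label{eq:Q}
\end{equation}
where $Q_i$ is supported on $B_i\times B_i$ and $\|Q_i\|_F\le R$.  Split
$\chi-\chi^{(i)}=\chi_i+\chi_i'$, where
\begin{equation}
\chi_i(h)={1\over n^2}\sum_{jj'}H_{jj'}\,(g_{jj'}-g_{jj'}^{(i)}),\qquad
H_{jj'}=T_{jj'}\,h(a_j,a_{j'}).
\end{equation}
For real~$h$, Eq.~\eqref{eq:Q} bounds $|\chi_i(h)|$ by $Rn^{-2}$ times the
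Frobenius norm of the $B_i\times B_i$ submatrix of $GHG$.  Each matrix
element belongs to at most $\Delta+1$ of these submatrices, and
$\|GHG\|_F\le K^2\|H\|_F$.  The remainder $\chi_i'$ comes from the changes in
$T$ and~$a$.  It is controlled by Eq.~\eqref{eq:sens} and
$\sum_{j'}|g^{(i)}_{jj'}|\le K\sqrt n$, since $T_{jj'}$ changes only if
$i\in\{j,j'\}$.  Thus, for all real or complex $h$ simultaneously,
\begin{equation}
\sum_i|\chi_i(h)|^2\le Rn^{-2}\av{|h(a_{j_1},a_{j_2})|^2},\qquad
|\chi_i'(h)|\le Rn^{-3/2}\|h\|_{C^1}.
\label{eq:chi}
\end{equation}
By Eq.~\eqref{eq:bblm}, it follows that
$\sup_\omega|h(\chi;\omega)|\prec n^{-1}$ for every nonrandom tame~$h$.  Now
\begin{equation}
U-U^{(i)}=\phi(\chi-\chi^{(i)},\nu)+\phi(\chi,\nu-\nu^{(i)})
  -\phi(\chi-\chi^{(i)},\nu-\nu^{(i)}).
\end{equation}
By Eq.~\eqref{eq:conc} we have
$\|\phi(\,\cdot\,,\cdot\,,\nu)\|_{C^1}\prec n^{-1/2}$, so by
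Eq.~\eqref{eq:chi} the squares of the first term sum to $\prec n^{-3}$.  The
other two terms are $\prec n^{-2}$ for each~$i$, by Eq.~\eqref{eq:sens2} and
the bounds just obtained.  Equation~\eqref{eq:bblm} and a net give
\begin{equation}
\sup_\omega|U(\omega)-V(\omega)|\prec n^{-3/2},\qquad
V(\omega)=\E U(\omega),
\end{equation}
where the expectation is taken at fixed~$\omega$.  Finally,
Eq.~\eqref{eq:cov} gives
\begin{equation}
V(\omega)=\tfrac12\sum_i\E\,(\chi_i+\chi_i')(h_i),\qquad
h_i=\phi(\,\cdot\,,\cdot\,,\nu^{[i-1]}-\nu^{[i]};\omega).
\label{eq:V}
\end{equation}
By Eqs.~\eqref{eq:sens2} and~\eqref{eq:chi}, we have
$|V|\le K^Cn^{-1}\|\Phi\|_{C^3}$, and the gradient of $V$ is at
most~$K^C/n$.

Let $\mathcal L[\Phi]$ denote either $V(y,a_0)$ or one of the terms $L_F$
with two edges.  The proposition will be proved once we show that
\begin{equation}
|\E\mathcal L[\Phi]|\le K^Cn^{-1-1/16}.
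\label{eq:last}
\end{equation}
In each case $\mathcal L[\Phi]$ is defined for any labeled multigraph and is
linear in~$\Phi$.  It involves $\Phi$ and $y$ only through the function
$\Phi(y+\cdot\,)$ on a ball of radius~$K^C$, and it is bounded by $K^C/n$
times the $C^3$ norm of that function.

We now sprinkle extra edges onto the network in $m=\lfloor n^{1/4}\rfloor$
independent steps.  In each step, with probability $\frac12$ we do nothing.
Otherwise we choose $v_0,\ldots,v_b$ independently and uniformly and add the
edges $v_0v_u$ for $u\in S$, allowing loops and multiple edges.

One step changes the joint law of labels and graph by at most $K^Cn^{-1/2}$
in total variation.  To see this, condition on the labels and on the step
adding edges.  The result is a simple graph with probability $1-O(K/n)$.  On
that event its density with respect to the original law is
\begin{equation}
n^{-|S|-1}\sum_{v_0,\,(v_u)_{u\in S}\ \text{distinct}}\ \prod_{u\in S}
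  {A_{v_0v_u}(1-p_{v_0v_u})\over p_{v_0v_u}}.
\end{equation}
Since $p_{ij}\ge1/2n$, changing one edge changes this density by at
most~$R/n$.  Resampling a given pair changes the graph with probability
$O(K/n)$, so by the Efron--Stein inequality the variance of the density is
at most~$K^C/n$.  This proves the claim.  All $m$ steps together therefore
change $\E\mathcal L[\Phi]$ by at most $K^Cmn^{-3/2}$.

Next we follow what the steps do to the arguments of~$\mathcal L$.  In one
step the weights are unchanged except with probability~$O(1/n)$.  Each $G^k$
changes by at most $K^C$ in trace norm.  Its row~$0$ changes in Euclidean
norm by at most $K^C\sum_u|g_{0v_u}|$, which has mean at most $K^Cn^{-1/2}$.
So, in expectation and in the norm $\av{|\cdot|^2}^{1/2}$, the vector
$(a_{j_0},\ldots,a_{j_b})$ changes by at most $K^Cn^{-1/2}$, and the product
of the two $g_e$ in $L_F$ changes by at most $K^Cn^{-3/2}$.  If $y$ is held
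fixed, a step thus changes $\mathcal L$ by at most $K^Cn^{-3/2}$ in
expectation.  As for $y$ itself, adding the edges increases it by $\Gamma$
evaluated on the current resolvents at $v_0,\ldots,v_b$.  On average this is
within $K^C(n^{-1/2}+m/n)$ of $\Gamma^\circ(a_{v_0},\ldots,a_{v_b})$
evaluated on the original network.

For a probability measure~$\pi$, define
\begin{equation}
\Phi_\pi(y)=\E_Z\Phi(y+Z_1+\cdots+Z_m),
\end{equation}
where the $Z_i$ are independent, each being zero with probability $\frac12$
and otherwise equal to $\Gamma^\circ(x)$ with $x\sim\pi^{\otimes(b+1)}$.
Since $\mathcal L$ is $K^C/n$-Lipschitz in~$y$, we have shown that
$\E\mathcal L[\Phi]=\E\mathcal L[\Phi_\rho]+O(K^Cmn^{-3/2})$.  Put
$\tilde\Phi=\Phi_{\bar\rho}$, which is tame and nonrandom.  Replacing the
$Z_i$ one at a time and using Eq.~\eqref{eq:conc} shows that
$\|\Phi_\rho-\tilde\Phi\|_{C^3}\prec mn^{-1/2}$ on the ball $|y|\le n^C$.
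Hence
\begin{equation}
\E\mathcal L[\Phi]=\E\mathcal L[\tilde\Phi]+O(K^Cn^{-5/4}).
\label{eq:smooth}
\end{equation}

The function $\tilde\Phi$ is nearly flat in the sense we need.  Define
$\zeta\ge0$ by
\begin{equation}
\zeta(y,x)^2=\sum_{j=1,2}
 \bigl|\nabla^j\tilde\Phi(y+\Gamma^\circ(x))-\nabla^j\tilde\Phi(y)\bigr|^2,
\end{equation}
so that $\zeta^2$ is tame.  Let $Y$ be a partial derivative of $\Phi$
evaluated at $y+Z_1+\cdots+Z_{m+1}$, where $\pi=\bar\rho$.  The variables
$\E[Y|Z_i]-\E Y$ are projections of $Y$ onto orthogonal subspaces, so each
has variance at most~$K^C/m$.  But $\E[Y|Z_1]$ is the same derivative of
$\tilde\Phi$ at $y+Z_1$, and $Z_1$ is zero with probability~$\frac12$.
Therefore
\begin{equation}
\int\zeta(y,x)^2\,\bar\rho^{\otimes(b+1)}(\dd x)\le K^C/m
\qquad\text{for every }y.
\label{eq:flat}
\end{equation}
Let $\zeta_0(y,x_0)^2$ be the integral of $\zeta^2$ against $\bar\rho$ in
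each of $x_1,\ldots,x_b$.  We claim that
\begin{equation}
\E\,\zeta_0(y,a_0)\le K^Cn^{-1/8}.
\label{eq:zeta}
\end{equation}
Let $\E_*$ refer to the network in which the label of vertex~$0$ is drawn
like all the others.  Given the labels, the density of the edges at $0$
under $\E$ with respect to $\E_*$ has second moment at most
$\exp(32r^2\theta^2d)$, which is bounded.  So the square of the left side of
Eq.~\eqref{eq:zeta} is at most a constant times $\E_*\zeta_0(y,a_0)^2$.
Under $\E_*$ the vertices are exchangeable, and this last quantity is at
most $\E_*\sup_y\int\zeta_0(y,\cdot\,)^2\,\dd\rho$.  Changing the edges at
vertex~$0$ takes us back to $\E$ at a cost of~$K^C/n$.
Equations~\eqref{eq:conc} and~\eqref{eq:flat} then bound the result by
$K^C(m^{-1}+n^{-1/2})$, which proves Eq.~\eqref{eq:zeta}.

For the graphs with two edges we can now finish.  In $L_F$, formed
with~$\tilde\Phi$, move the argument of $\nabla\tilde\Phi$ and
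$\nabla^2\tilde\Phi$ from $y+\Gamma^\circ$ to~$y$.  The new term satisfies
Eq.~\eqref{eq:simple}.  By the Cauchy--Schwarz inequality the error is at
most $K^Cn^{-1}\av{\zeta^2}^{1/2}$.  By Eq.~\eqref{eq:conc} we have
$\av{\zeta^2}-\zeta_0(y,a_0)^2\prec n^{-1/2}$.  So Eqs.~\eqref{eq:smooth}
and~\eqref{eq:zeta} give Eq.~\eqref{eq:last}.

It remains to treat $V(\omega)$, now formed with~$\tilde\Phi$.  Fix $\omega$
and drop it from the notation.  The terms $\chi_i'$ contribute at most
$K^Cn^{-3/2}$ to Eq.~\eqref{eq:V}.  For the other terms, write
\begin{equation}
h_i(x_1,x_2)={1\over n}\sum_l\bigl[w_l^{[i-1]}\phi(x_1,x_2,a_l^{[i-1]})
  -w_l^{[i]}\phi(x_1,x_2,a_l^{[i]})\bigr],
\label{eq:hi}
\end{equation}
and put $\delta_{il}=|a_l^{[i-1]}-a_l^{[i]}|+1\{l=i\}$, so that
$\sum_l\delta_{il}\le R$.  Let $\phi_0$ and $\phi_1$ be obtained from $\phi$
and $\nabla_{x_3}\phi$, respectively, by moving the argument of the
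derivatives of $\tilde\Phi$ to~$y$.  Both are linear combinations of simple
functions, and
\begin{equation}
|\phi-\phi_0|+|\nabla_{x_3}\phi-\phi_1|\le K^C\zeta.
\end{equation}
Set $\sigma=n^{-1/16}$, and define $h_i^0$ by modifying each bracket in
Eq.~\eqref{eq:hi} as follows.  If $\delta_{il}>\sigma$, replace $\phi$
by~$\phi_0$.  If $\delta_{il}\le\sigma$, then $l\ne i$ and the two weights
agree, and we replace the bracket by
$w_l^{[i]}\phi_1(x_1,x_2,a_l^{[i]})\cdot(a_l^{[i-1]}-a_l^{[i]})$.  Using
Taylor's theorem in the second case, we obtain
\begin{equation}
|h_i-h_i^0|\le{K^C\over n}\sum_l\delta_{il}\Bigl[\sigma
 +{\zeta(x_1,x_2,a_l^{[i-1]})+\zeta(x_1,x_2,a_l^{[i]})\over\sigma}\Bigr].
\label{eq:err}
\end{equation}

By Fourier inversion of the simple functions, $h_i^0$ is an integral of the
exponentials $e^{\ii(\xi_1\cdot x_1+\xi_2\cdot x_2)}$ against a measure of
mass at most $K^C$ that does not depend on~$i$, with a coefficient bounded
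by $R/\sigma n$.  For each such exponential~$h$, Eq.~\eqref{eq:chi} gives
$\sum_i|\chi_i(h)|\le Rn^{-1/2}$.  Hence
\begin{equation}
\sum_i|\chi_i(h_i^0)|\le R\sigma^{-1}n^{-3/2}.
\label{eq:frozen}
\end{equation}

To the difference $h_i-h_i^0$ we apply the bound
$|\chi_i(h)|\le Rn^{-1}\av{|h|^2}^{1/2}$ from Eq.~\eqref{eq:chi}, together
with Eq.~\eqref{eq:err}.  Let $\bar\zeta(x_3)^2$ be the integral of
$\zeta^2$ against $\bar\rho$ in $x_1$ and~$x_2$.  By Eq.~\eqref{eq:conc},
the quantity $\av{\zeta(a_{j_1},a_{j_2},x_3)^2}^{1/2}$ exceeds
$\bar\zeta(x_3)$ by $\prec n^{-1/4}$, uniformly in~$x_3$.  We may replace
$R$ by $K^C$ inside expectations, because $R\le K^C$ outside an event whose
probability can be made smaller than any given power of~$1/n$, and all our
quantities are at most~$n^C$.  The pair $(X^{[i-1]},X^{[i]})$ has, in either
order, the law of $(X,X^{(i)})$.  For the latter pairs, Eq.~\eqref{eq:Q}
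gives
\begin{equation}
\sum_i|a_l-a_l^{(i)}|\le R\sum_i\sum_{j\in B_i}|g_{lj}|^2\le R
\end{equation}
for each~$l$.  It follows that
\begin{equation}
\sum_i\E\sum_l\delta_{il}
 \bigl[\bar\zeta(a_l^{[i-1]})+\bar\zeta(a_l^{[i]})\bigr]
 \le K^Cn\int\bar\zeta\,\dd\bar\rho+1\le K^Cn\,\zeta_0(\omega)+1.
\end{equation}
Combining these estimates with Eq.~\eqref{eq:frozen}, we find
\begin{equation}
|V(\omega)|\le{K^C\over n}
  \Bigl[\sigma+{\zeta_0(\omega)+n^{-1/4}\over\sigma}\Bigr].
\end{equation}
Setting $\omega=(y,a_0)$ and using Eqs.~\eqref{eq:smooth}
and~\eqref{eq:zeta} gives Eq.~\eqref{eq:last}.  This completes the proof of
the proposition, and with it the proofs of both theorems.

Let us compare these results with what can be learned from the network
itself.  At constant degree, Banks \textit{et al.}~\cite{BMNN} showed that a
search over partitions distinguishes the block model from the
Erd\H{o}s--R\'enyi graph, with vanishing error, whenever
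\begin{equation}
d\,\bigl[(1+r\theta)\log(1+r\theta)+r(1-\theta)\log(1-\theta)\bigr]
  >2q\log q.
\end{equation}
For large $d$ this reads $\lambda^2>4\log q/(q-1)$.  The condition reaches
below the threshold for $q\ge11$, and as $q$ grows it covers nearly all of
the interval $0<|\lambda|<1$.  Throughout that regime the communities are
detectable, and yet by Theorem~1 no spectral measurement of precision $n^c$
detects them reliably.  Above the threshold, informative outlying
eigenvalues do appear, in the modularity matrix at large degree~\cite{NN}
and in the Bethe Hessian at constant degree~\cite{SKZ,DM}.  Theorem~2 limits
what even these eigenvalues mean.  They show that the network is not an
Erd\H{o}s--R\'enyi graph, but for $q\ge3$ and degrees in the
range~\eqref{eq:range} they are explained equally well by a model with no
discrete groups.

The closest earlier results concern Gaussian noise.  Onatski \textit{et
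al.}~\cite{OMH} and Montanari \textit{et al.}~\cite{MRZ} showed that the
exact eigenvalues of spiked Gaussian matrices do not permit reliable
detection below the spectral threshold.  The idea of exchanging the true
signal for a spherically symmetric one comes from Ref.~\cite{MRZ}, where the
exchange is an exact symmetry.  Theorem~2 is a substitute for that symmetry
in a model that does not have it.  Chen and Li~\cite{CL} recently showed,
for a Gaussian null model, that a vanishing advantage for low-degree
polynomials rules out all eigenvalue tests once a fixed amount of Gaussian
noise has been added to the matrix.  For non-Gaussian matrices and for block
models of growing degree, central limit theorems determine the power of
tests built on a linear spectral statistic~\cite{BM,JCL}.  At constant
degree, low-degree polynomials are known to fail below the
threshold~\cite{HS,BBKMW}, but that does not control arbitrary functions of
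polynomially many readings.

Several questions remain.  Our exponent $c$ is small, and we have not tried
to optimize it.  It would be interesting to reach the spacing between
eigenvalues.  We make no claim about exact eigenvalues, whose arithmetic
properties might encode much of the graph.  The lower bound on the degree in
Eq.~\eqref{eq:range} is what allows the spherical model to be defined with
room to spare, and removing it would call for a different comparison model.
Finally, we used the symmetry between the groups to center $\nu$ and~$\chi$.
Groups of unequal size and degree-corrected models will need another
argument at that step.

\end{document}
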